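# Skyline Explanations with Guarantees over the Whole Interpretable Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skyline explanatory query asks for $k$ subgraphs that dominate as many explanations of a GNN output as possible. The existing guarantee compares the answer only with the subgraphs that the algorithm inspected. We ask when one can compete with all of the exponentially many explanations, under exact dominance. (1) For two-layer linear GNNs on trees, we give a fully polynomial scheme with additive error for fidelity$^+$, fidelity$^-$ and conciseness. (2) Adding a ReLU or a third layer makes even a constant additive error NP-hard. (3) For any activation and any fixed number of separable measures, we give a scheme whose exponent is linear in the number of states of a branch at the test node. This dependence is optimal under the randomized Exponential Time Hypothesis (ETH).

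## I. Introduction

An output of a graph neural network (GNN) is commonly explained by a subgraph, and such subgraphs are scored by several conflicting measures. Qiu, Che, Khan and Wu [1] propose returning $k$ subgraphs of maximum *dominance power*: the number of explanations that at least one of them dominates.

They define this objective on the whole interpretable space $\zeta$. Their approximation theorem concerns only the set $\zeta'$ of candidates that their algorithm verifies, which can be an exponentially small part of $\zeta$. The usual tool of multi-objective optimization does not close this gap.

**Example 1:** Suppose every subgraph is factual, and raise the output bias of the GNN. All dominance relations stay the same, but the predicted probabilities of all subgraphs approach 1. Rounding them to a fixed accuracy then loses everything they say about dominance. □

Can a polynomial number of candidates stand in for all of $\zeta$, and can they be found efficiently? We approach this by approximating *ranks* instead of values. If few subgraphs score close to a threshold, an error near that threshold is harmless. If many do, the scores have so much additive structure that a dynamic program can afford the necessary precision.

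**Contributions.** Let $\Omega$ be the set of connected subgraphs containing the test node.

(1) *Complete candidate sets.* We define candidate sets that preserve every dominance set up to $\delta|\Omega|$ members. They yield dominance power $\mathrm{OPT}-\delta|\Omega|$ for fixed $k$, and $(1-1/e)\mathrm{OPT}-\delta|\Omega|$ for arbitrary $k$, where OPT is taken over all of $\zeta$.

(2) *Algorithms.* We construct such sets in polynomial time for separable measures on bounded branches (Theorem 4), and for two-layer linear GNNs on trees of any degree (Theorem 8).

(3) *Lower bounds.* The tree result fails with a ReLU or a third layer (Theorem 2). In the result for branches, the error must be additive and the exponent has the right order (Theorem 3).

**Related Work.**

*Explanation of GNNs.* The hardness theorem of [1] concerns polynomially many explanations and growing $k$. Sandrock, Gärtner and Malhotra [2] classify factual and counterfactual queries for fixed GNNs, but do not treat dominance.

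*Representative skylines.* Lin et al. [3] introduced maximum dominance for explicitly listed points. For implicit solution sets, $\epsilon$-Pareto sets [4] and their one-exact variant [5] approximate values. We borrow from them the reduction to gap problems and the exact treatment of one coordinate. Domination analysis [6] counts the solutions beaten under a single objective. Pareto cover [7] dominates random points of a product distribution by freely chosen points. We know of no earlier approximation scheme for dominance power over an implicit multi-objective solution set.

*Subset sums.* Nederlof et al. [8] showed that a popular subset sum forces the number of distinct subset sums to be small. Jain, Sah and Sawhney [9] sharpened this and conjectured a polynomial relation. Li [10] obtained one with a logarithmic loss in the exponent, along with constant-factor comparisons between Rényi entropies of positive order. Our running time cannot absorb that loss, so we prove the estimate we need as Lemma 6. Its first step is a comparison of Li's kind.

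## II. Graphs, GNNs and Scores

**Graphs.** Let $G$ be the $L$-hop subgraph of a test node $v_t$, with $m$ edges. We identify subgraphs with edge sets. The set $\Omega$ consists of the empty set and all connected subgraphs containing $v_t$.

A *branch* is a component of $G-v_t$ together with its edges to $v_t$. Its *states* are the members of $\Omega$ contained in it, including the empty set. A member of $\Omega$ is a free choice of one state in each branch.

**GNNs.** We consider binary classifiers that threshold a logit $f(F)$ at $v_t$. We orient $f$ so that larger values favor the label predicted on $G$. Deleting an edge sets its weight to zero and leaves the other edge weights unchanged.

As in [1], $F$ is *factual* if it receives the label of $G$, and *counterfactual* if $G\setminus F$ does not. The space $\zeta$ consists of the nonempty members of $\Omega$ with at least one of these properties.

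**Scores.** Dominance depends only on order, so we replace each of the $d$ measures by a rational score $s_j$ that ranks subgraphs in the same way, with larger values better. Fidelity$^-$, fidelity$^+$ and conciseness have the scores
$$f(F),\qquad -f(G\setminus F),\qquad -|F|.$$
We call these the *standard measures*. Every query includes the two fidelities. We write $N$ for the input length.

A function on $\Omega$ is *additive* if it is a sum of one term per branch, each depending only on that branch's state. A score is *$\kappa$-separable* if it is given as $P/Q$, with $P,Q$ additive, $Q>0$, and $\max Q\le\kappa\min Q$.

**Example 2:** Conciseness and sums of edge attributions are additive. So are both fidelity scores of a two-layer network
$$f(F)=c+\sum_{u\in N_F(v_t)}A_{v_tu}\,w^{\top}\sigma\Big(W\sum_{u'\in N_F(u)\cup\{u\}}A_{uu'}x_{u'}\Big)\tag{1}$$
with no self-loop at $v_t$, for any width and activation $\sigma$. For one-layer mean or attention aggregation, both fidelity scores are $\kappa$-separable, where $\kappa$ is the total aggregation weight divided by the weight of the self-loop. □

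## III. Complete Candidate Sets

### A. Query Evaluation

Write $T\prec S$ if $s_j(T)\le s_j(S)$ for all $j$, with at least one strict inequality. Put
$$\mathcal D(S)=\{T\in\zeta:T\prec S\},\qquad \mathrm{DS}(\mathcal G)=\Big|\bigcup_{S\in\mathcal G}\mathcal D(S)\Big|.$$
Let OPT be the maximum of DS over sets of at most $k$ members of $\zeta$. By transitivity, it is attained by skyline members. Our algorithms return explanations, but do not certify that they lie on the exact skyline.

A set $\zeta'\subseteq\zeta$ is **$\delta$-complete** if every $S\in\zeta$ with $|\mathcal D(S)|>\delta|\Omega|$ has an $S'\in\zeta'$ with
$$|\mathcal D(S)\setminus\mathcal D(S')|\le\delta|\Omega|.$$

**Lemma 1:** *Given a $\frac{\delta}{2k}$-complete set $\zeta'$ and a uniform sampler for $\Omega$, one can find, with probability at least $0.9$, at most $k$ explanations with*

- *$\mathrm{DS}\ge(1-1/e)\mathrm{OPT}-\delta|\Omega|$, in time $\mathrm{poly}(N,k,|\zeta'|,1/\delta)$;*
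- *$\mathrm{DS}\ge\mathrm{OPT}-\delta|\Omega|$, with an extra factor $(|\zeta'|+1)^k$ in time.*

**Proof:** Replace each member of an optimal set by its substitute in $\zeta'$, or drop it if its dominance set is too small to require one. This loses at most $\delta|\Omega|/2$.

By Hoeffding's inequality and a union bound, $O(k\delta^{-2}\log(|\zeta'|+2))$ samples estimate $\mathrm{DS}/|\Omega|$ within $\delta/4$ for all subsets of $\zeta'$ of size at most $k$. The estimate is a coverage function. Maximize it greedily [11] or exhaustively. □

The error is measured against $|\Omega|$. On a star, $|\zeta|\ge|\Omega|/2-1$, because the complement of a non-factual subgraph is counterfactual. On other graphs $\zeta$ can be much smaller than $\Omega$.

### B. Computational Complexity

We first identify the restrictions that a positive result needs. The lower bounds cover randomized algorithms that succeed with probability $2/3$.

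**Theorem 2:** *Let $G$ be a tree, let $k=1$, and use the standard measures. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm achieves $\mathrm{DS}\ge\mathrm{OPT}-|\Omega|/30$. This holds for a fixed ReLU network of the form (1), and for a fixed three-layer linear network.*

**Proof:** *Gadgets.* In both networks, $f$ will be 1 plus a sum of branch values, and an empty branch will have value 0. For $y>0>t$, we build a *$(y,t)$-branch* whose full state has value $t$. Its largest value is $y$, attained with at most two edges. Unspecified features are zero.

- For the ReLU network, a child $u$ of $v_t$ contributes $\mathrm{ReLU}(z_1)-\mathrm{ReLU}(z_2)$, where $z$ sums the features of $u$ and its neighbors. Give $u$ the feature $(y-t,-t)$ and attach $b\ge1$ leaves with feature $(t-y,0)$. A nonempty state has value $y$ if it has no leaf, and $t$ otherwise.
- For the linear network, let $f(F)=1+((A_F+I)^3x)_{v_t}$, where $A_F$ is the adjacency matrix. Give $u$ two children with features $y/3$ and $(t-y)/3$, and attach $b\ge0$ leaves to each. When present, the children contribute $y$ and $t-y$.

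A *light* branch uses the smallest allowed $b$ and has at most five states. A *heavy* branch uses $b=n$ and has value $t$ in all but an $O(2^{-n})$ fraction of its states.

*Reduction.* Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $\tau>0$. By padding with items larger than $\tau$, assume that $n$ is large and $W=\sum_i a_i\ge\tau$. Use

- a heavy $(a_i,-2a_i)$-branch for each $i$;
- a light $(3W-\tau,-4W)$-branch $L_1$;
- a light $(4W,-2\tau)$-branch $L_2$.

Scale all features by a small positive constant so that every logit is positive. This preserves dominance and makes every nonempty subgraph factual. We compute with the unscaled values.

The fidelity scores can be taken to be
$$A(F)=2W+\text{the sum of the branch values},\qquad B(F)=2W+\sum_{\text{nonempty branches}}t.$$
Let $I$ index the empty heavy branches of $F$. Together with the constant $2W$, the heavy branches contribute at most $3W-a(I)$ to $A$, and exactly $2a(I)$ to $B$.

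With probability $1-o(1)$, a uniform $T\in\Omega$ has $\Theta(n^2)$ edges in its heavy branches, all of which have value $t$. Such a $T$ satisfies
$$A(T)\le A^*:=7W-\tau,\qquad B(T)\le0.$$
Each bound is attained with conditional probability at least $1/25$.

If $a(I)=\tau$, leave $L_1$ and the branches in $I$ empty, and give every other branch its largest value. The result has $A=A^*$, $B=0$ and $O(n)$ edges. Hence $\mathrm{OPT}=(1-o(1))|\Omega|$.

Any $S$ within $|\Omega|/30$ of this optimum has $A(S)\ge A^*$ and $B(S)\ge0$. The second inequality forces $L_1$ to be empty. The first then forces $L_2$ to be nonempty. For the set $I$ of empty heavy branches of $S$, we obtain
$$7W-a(I)\ge7W-\tau,\qquad 2a(I)-2\tau\ge0.$$
Thus $S$ reveals a solution. □

The reduction uses branches with many states. The next theorem quantifies their cost.

**Theorem 3:** *Fix $b\ge3$ and $q=2^b+1$. Consider depth-two trees with at most $q$ states per branch, $k=1$, a constant GNN, and two further additive scores.*

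1. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm has a multiplicative ratio above $3/2^b$.*
2. *Under randomized ETH, there is an absolute constant $c>0$ such that additive error $\delta|\Omega|$ cannot be achieved in time $O((N/\delta)^{cq})$.*

**Proof:** We reduce from Exact Cover with nonempty sets $C_1,\dots,C_n\subseteq\{1,\dots,r\}$, each element lying in at most three sets. This problem is NP-hard and needs time $2^{\Omega(n)}$ under randomized ETH. Both facts follow from the linear-size reduction of 3-SAT to 1-in-3-SAT [12] and sparsification [13], taking literals as sets and clauses and variables as elements. Assume that the full family is not an exact cover.

For each set, create a child of $v_t$ with $b$ leaves. Add one further pendant edge at $v_t$. For $F\in\Omega$, let $I_F$ index the empty set-branches, and let $\varepsilon_F\in\{0,1\}$ indicate the further edge. Define
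$$p(F)=\sum_{i\in I_F}\sum_{e\in C_i}5^e+\varepsilon_F\sum_{e=1}^r5^e,\qquad g(F)=\sum_{i\in I_F}|C_i|\le3r.$$
The two scores are $g\pm(3r+1)p$.

Then $T\prec S$ exactly when $p(T)=p(S)$ and $g(T)<g(S)$. No carries occur in base 5. So this happens exactly when $\varepsilon_S=0$, $\varepsilon_T=1$, and $I_S$ covers every element once more than $I_T$ does.

Put $\pi=\frac12(1-1/q)^n$. For uniform $T$,
$$\Pr[I_T=J,\ \varepsilon_T=1]=\pi\,2^{-b|J|}.$$
If $I_S$ is an exact cover and $\varepsilon_S=0$, then $\mathrm{DS}(\{S\})=\pi|\Omega|$.

For any other $S$, the relevant families $J$ are nonempty and cover each element a prescribed number of times. Each can be generated by repeatedly choosing one of at most three sets through the first element that still needs covering. Induction on this ternary search tree gives $\sum_J2^{-b|J|}\le3\cdot2^{-b}$. Hence $\mathrm{DS}(\{S\})\le3\cdot2^{-b}\pi|\Omega|$, which proves (1).

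An algorithm with error $\delta=\pi/2$ also finds an exact cover whenever one exists. Since $1/\delta\le4e^{n/2^b}$, time $(N/\delta)^{cq}$ is at most $\mathrm{poly}(N)\,e^{2cn}$ for fixed $q$. This proves (2) for a small enough $c$. □

## IV. Generating Complete Candidate Sets

### A. Approximating Ranks

We now give the matching upper bound.

**Theorem 4:** *Suppose $G$ has $n$ branches with at most $q$ states each, and all $d$ scores are $\kappa$-separable. A $\delta$-complete set can be computed, with probability at least $0.9$, in time $(dn\kappa/\delta)^{O(dq)}\,\mathrm{poly}(N)$.*

**Algorithm.** Put $\eta=\delta/(2d)$.

*(1) Sampling.* Draw $M=\lceil8\eta^{-2}\ln(20d)\rceil$ uniform members of $\Omega$. Let $\mu_j$ and $\hat\mu_j$ be the true and empirical distributions of $s_j$. For each sampled value $\beta$ with $\hat\mu_j((-\infty,\beta])\ge\eta$, take the largest sampled value $\alpha$ with $\hat\mu_j([\alpha,\beta])\ge\eta$. Call $[\alpha,\beta]$ a *window* for $s_j$.

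*(2) Rounding.* For a window of $s_j=P/Q$, consider the additive function $x=P-\alpha Q$. We turn it into an integer-valued additive *key* $z_j$.

- If $\alpha=\beta$, multiply $x$ by a positive integer that clears all denominators.
- If $\alpha<\beta$, divide each branch term of $x$ by $u=(\beta-\alpha)\min Q/n$ and round down.

*(3) Tabulation.* For each choice of one window per score, process the branches in order. Keep one partial subgraph for every attainable value of $(|F|,z_1(F),\dots,z_d(F))$. Output all members of the final tables that belong to $\zeta$. Abort if a table exceeds the bound given under Time Cost.

**Quality guarantee.** Call the sample *good* if $|\hat\mu_j(I)-\mu_j(I)|\le\eta/2$ for every $j$ and every interval $I$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] says that an empirical distribution function has uniform error above $\lambda$ with probability at most $2e^{-2M\lambda^2}$. With $\lambda=\eta/4$, the sample is good with probability at least $0.9$.

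**Lemma 5:** *Suppose the sample is good and $|\mathcal D(S)|>\delta|\Omega|$. There are windows $[\alpha_j,\beta_j]$ with $\beta_j\le s_j(S)$ and the following property. If a nonempty $S'\in\Omega$ satisfies*
$$s_j(S')>\alpha_j\quad\text{or}\quad s_j(S')\ge s_j(S)\qquad\text{for each }j,\tag{2}$$
*then $S'\in\zeta$ and $|\mathcal D(S)\setminus\mathcal D(S')|\le\delta|\Omega|$.*

**Proof:** We have $\mu_j((-\infty,s_j(S)])>\delta$, so this interval has empirical mass at least $\eta$. Let $\beta_j$ be its largest sampled value, and take the window ending at $\beta_j$. By maximality of $\alpha_j$, the interval $(\alpha_j,s_j(S)]$ has empirical mass below $\eta$, and hence true mass at most $3\eta/2$.

Therefore all but at most $\delta|\Omega|$ members $T$ of $\mathcal D(S)$ satisfy $s_j(T)\le\alpha_j$ for every $j$. For such a $T$, condition (2) gives $s_j(T)\le s_j(S')$ for all $j$. If the first alternative holds for some $j$, that inequality is strict. Otherwise $S'$ is at least as good as $S$ in every score. In both cases $T\prec S'$.

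At least one such $T\in\zeta$ exists. Since $f(S')\ge f(T)$ and $f(G\setminus S')\le f(G\setminus T)$, the subgraph $S'$ inherits being factual or counterfactual from $T$. □

For these windows, let $S'$ be the table entry with the same size and keys as $S$. We check (2).

If $\alpha_j=\beta_j$, then $x(S')=x(S)$. So $s_j(S')$ and $s_j(S)$ either both exceed $\alpha_j$ or both equal it.

If $\alpha_j<\beta_j$, then $x(S)\ge(\beta_j-\alpha_j)\min Q=nu$. Equal keys give $|x(S')-x(S)|<nu$. Hence $x(S')>0$, that is, $s_j(S')>\alpha_j$.

Thus the output is $\delta$-complete.

### B. Bounding the Tables

A window may be exponentially narrow, so its key may take exponentially large values. We show that it takes few *distinct* values.

For integers $w_1,\dots,w_\ell$, let $R(w)$ be the set of subset sums, and put $\psi_w(\theta)=\sum_i(1-\cos w_i\theta)$. Integrals are averages over $\theta\in[0,2\pi]$. Shannon entropy $H$ uses natural logarithms.

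**Lemma 6:** *If $t>0$ and $\int e^{-t\psi_w}=e^{-K}$, then $\ln|R(w)|\le9(1+1/t)K$.*

**Proof:** Let $\xi$ be uniform on $\{0,1\}^\ell$. For $T\subseteq[\ell]$, put $X_T=\sum_{i\in T}w_i\xi_i$ and $h(T)=H(X_T)$.

*Step 1: $h([\ell])\le(1+1/t)K$.* Let $\nu$ be the law of $\sum_iw_i(Y_i-Y_i')$, where all $Y_i,Y_i'$ are independent Poisson variables of mean $t/4$. Then $\hat\nu=e^{-t\psi_w/2}$ and $\|\nu\|_2^2=e^{-K}$.

Put $g=\nu/\|\nu\|_2$, and let $Y$ have law $g^2$, independently of $\xi$. Jensen's inequality gives
$$H(Y)=2\,\mathbb E\ln\frac1{g(Y)}\le2\ln\sum_zg(z)=K.$$

Write $\mathrm{Ent}(\phi)=\mathbb E[\phi\ln\phi]-\mathbb E\phi\,\ln\mathbb E\phi$. The logarithmic Sobolev inequality on the cube [15] states that
$$\mathrm{Ent}(\phi^2)\le\tfrac12\sum_i\mathbb E\big(\phi(\xi)-\phi(\xi\oplus e_i)\big)^2.$$
Apply it to $\phi(\xi)=g(z-w\cdot\xi)$ and sum over $z\in\mathbb Z$. By Parseval's identity,
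$$H(X_{[\ell]}+Y)-H(Y)\le\tfrac12\sum_i\|g-g(\cdot-w_i)\|_2^2=\int\psi_w\,e^{K-t\psi_w}.$$
The function $e^{K-t\psi_w}$ is a probability density under which $e^{t\psi_w}$ has mean $e^K$. By Jensen's inequality, the last integral is at most $K/t$. Adding an independent variable cannot lower entropy, so Step 1 follows.

*Step 2: $\ln|R(w)|\le9h([\ell])$.* For independent $A$ and $Z$, put $J(A\mid Z)=H(A+Z)-H(Z)\ge0$. If the pair $(A_1,A_2)$ and the variables $Z_1,Z_2$ are mutually independent, then
$$J(A_1+A_2\mid Z_1+Z_2)\le J(A_1\mid Z_1)+J(A_2\mid Z_2).\tag{3}$$
Indeed, the left side is the mutual information between $(A_1,A_2)$ and the total sum. By data processing, it is at most $H(A_1+Z_1,A_2+Z_2)-H(Z_1)-H(Z_2)$, which is at most the right side. The case $A_2=0$ is the Kaimanovich–Vershik inequality [16].

Let $r(T)$ be the maximum of $H(w(S)+X_T)$ over random sets $S\subseteq T$ independent of $X_T$. Then $\ln|R(w)|\le r([\ell])$.

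Fix $T\ne\emptyset$ and a maximizing $S$. Take copies $X,\tilde X$ of $X_T$, and a copy $Z_U$ of $X_U$ for each $U\subseteq T$, all independent of each other and of $S$. Put
$$\Delta=J(\tilde X\mid X),\qquad\gamma=h(T)-\mathbb E_U\,h(U),$$
where $\mathbb E_U$ averages over all subsets of $T$.

For each $U$, splitting $\tilde X$ and applying (3) with $A_2=0$ gives
$$\Delta=J(Z_U\mid X)+J(Z_{T\setminus U}\mid X+Z_U)\le\big(h(T)-h(T\setminus U)\big)+\big(h(T)-h(U)\big).$$
Hence $\Delta\le2\gamma$ and $J(Z_U\mid X)\le\Delta$. Applying (3) with $A_1=A_2=Z_U$ gives
$$H(X+2Z_U)\le H(X+\tilde X+2Z_U)\le h(T)+3\Delta.$$

Now use the identity $w(S)=2w(S\cap U)+w(S\triangle U)-w(U)$. For fixed $U$, the last term is constant, so (3) yields
$$\begin{aligned}r(T)&\le H(X+2Z_U)+J\big(w(S)\mid 2Z_U+X\big)\\&\le h(T)+3\Delta+J\big(w(S\cap U)\mid Z_U\big)+J\big(w(S\triangle U)\mid X\big).\end{aligned}$$
The third term is at most $r(U)-h(U)$. For uniform $U$, the set $S\triangle U$ is uniform, so concavity of entropy bounds the average of the fourth term by $\Delta$. Therefore
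$$r(T)\le\mathbb E_U\,r(U)+\gamma+4\Delta\le\mathbb E_U\,r(U)+9\gamma.$$

Thus $r-9h$ at $T$ is at most its average over the subsets of $T$, and hence at most its average over the proper subsets. It vanishes at $\emptyset$. By induction, $r\le9h$. □

**Lemma 7:** *Suppose each branch has at most $q$ states, and an additive function $z$ with integer terms takes some value on a fraction $\rho>0$ of $\Omega$. Then $z$ takes at most $\rho^{-9(2q+1)}$ values.*

**Proof:** Write $z=\sum_ix_i(F_i)$, where $F_i$ ranges over $q_i\le q$ states. The characteristic function $\varphi_i$ of the $i$th term satisfies
$$|\varphi_i(\theta)|^2=1-q_i^{-2}\sum_{a,a'}\big(1-\cos((x_i(a)-x_i(a'))\theta)\big).$$
For $F\in\Omega$, let $w^F$ list the differences $x_i(a)-x_i(F_i)$ over all $i$ and $a$. Fourier inversion, the bound $1-y\le e^{-y}$, and Jensen's inequality give
$$\rho\le\int\prod_i|\varphi_i|\le\int e^{-\mathbb E_F\psi_{w^F}/(2q)}\le\mathbb E_F\int e^{-\psi_{w^F}/(2q)}.$$
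For some $F$, the last integral is at least $\rho$. Every value of $z$ lies in $z(F)+R(w^F)$. Apply Lemma 6 with $t=1/(2q)$. □

**Time Cost.** For a good sample, each window contains the scores of at least a fraction $\eta/2$ of $\Omega$. If $\alpha=\beta$, all those subgraphs have key 0. Otherwise they satisfy $0\le x\le n\kappa u$, so their keys lie in $(-n,n\kappa]$.

In either case, some key value has probability at least $\eta/(4n\kappa)$. By Lemma 7, a final table has at most
$$(m+1)\,(4n\kappa/\eta)^{9(2q+1)d}$$
entries. Intermediate tables are no larger, as one sees by fixing the states of the remaining branches. There are at most $M^d$ choices of windows, and all numbers have polynomial bit length. This proves Theorem 4. □

### C. Linear Networks on Trees

For linear networks, the two fidelities differ only through the outer edges. This removes the dependence on $q$.

**Theorem 8:** *Let $G$ be a tree with arbitrary degrees, and let the GNN be a two-layer linear network, with or without self-loops. For the standard measures, a $\delta$-complete set can be computed in time $\mathrm{poly}(N,1/\delta)$, with probability at least $0.9$.*

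**Proof:** The logit is a constant plus a weighted sum over walks of length at most two that end at $v_t$. Charge each walk that uses a tree edge to its edge farthest from $v_t$. This defines edge weights $c_e$ for which, up to constants,
$$s_1(F)=\sum_{e\in F}c_e,\qquad s_2(F)=s_1(F)+\sum_{e\in\mathrm{Miss}(F)}c_e.$$
Here $\mathrm{Miss}(F)$ is the set of outer edges that $F$ omits from its nonempty branches.

*Algorithm.* Sample as before, and consider each window $[\alpha,\beta]$ of $s_1$. If $\alpha=\beta$, scale the weights to integers $\tilde c_e$. Otherwise put $\tilde c_e=\lfloor mc_e/(\beta-\alpha)\rfloor$.

For each value of $(|F|,\tilde c(\mathrm{Miss}(F)))$, keep a subgraph that maximizes $s_2$. This can be done edge by edge, with one extra bit recording whether the current branch is empty. Output the retained members of $\zeta$.

*Quality.* Let $S$ and its windows be as in Lemma 5, and let $S'$ be the entry with the same key. Then $|S'|=|S|$ and $s_2(S')\ge s_2(S)$. If $\alpha=\beta$, then $s_1(S')\ge s_1(S)$. Otherwise $s_1(S')>s_1(S)-(\beta-\alpha)\ge\alpha$. So (2) holds.

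*Table size.* On subgraphs whose score lies in the window, $\tilde c(F)$ takes at most $2m$ values. Hence some value has probability $\rho\ge\eta/(4m)$.

Consider a branch with $b$ outer edges, and let $\psi=\sum_e(1-\cos\tilde c_e\theta)\in[0,2b]$, summed over those edges. Since $|\cos(y/2)|\le e^{-(1-\cos y)/4}$, the characteristic function of its contribution to $\tilde c(F)$ has modulus at most
$$\frac{1+2^be^{-\psi/4}}{1+2^b}\le e^{-\psi/8}.$$
To verify this inequality, note that the left side is log-convex in $\psi$ and equals 1 at $\psi=0$. It therefore suffices to check $\psi=2b$.

- For $b=1$, the left side is below $0.74<e^{-1/4}$.
- For $b=2$, it is below $0.5<e^{-1/2}$.
- For $b\ge3$, it is at most $2e^{-b/2}\le e^{-b/4}$.

Let $w$ list the rounded weights of all outer edges. Multiplying over the branches gives $\rho\le\int e^{-\psi_w/8}$. By Lemma 6, $|R(w)|\le(4m/\eta)^{81}$. Every partial value of $\tilde c(\mathrm{Miss}(F))$ belongs to $R(w)$, so the tables have polynomial size. We abort if this bound is exceeded. □

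## V. Conclusion

Dominance power can be approximated against the whole interpretable space, under exact dominance and with additive error. On trees with the standard measures, this is possible for two-layer linear networks and NP-hard once a ReLU or a third layer is added. For separable measures on branches with $q$ states, the optimal exponent is linear in $q$ under randomized ETH.

The exponents are large, so the algorithms settle a question of complexity and are not practical as they stand. Our positive results do not cover multi-class softmax outputs or symmetric degree renormalization.
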